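# A SHORT PROOF OF THE SOMERS–ADLER THEOREM ON PARAMETRIC MAX-FLOWS

Claude

*Autonomous unpublished manuscript*

Somers and Adler showed that in a network with $n$ parametric upper capacities, the feasible parameter points are described by at most $2^n$ linear inequalities, and the max-flow value is determined by its values at no more than $2^n$ key points. In this paper both statements are derived from one lemma on circulations, which has a one-paragraph proof. The flow value is treated as one more parameter, and lower capacities are arbitrary.

The derivation uses no theorem of flow theory and no auxiliary feasibility network. It also dispenses with the redundancy tests and the recursive sequence of linear programs in the original proof. Each key point comes from a single minimum-cost flow problem in the given network.

## 1. Introduction

In this paper we give a short, self-contained proof of the main result of Somers and Adler [9]. Let $G=\{N,\mathcal A\}$ be a finite directed graph, parallel arcs allowed, with distinct nodes $s$ and $t$. Each arc $a$ has a *lower capacity* $l(a)\in\mathbb R\cup\{-\infty\}$ and an *upper capacity* $c(a)\in\mathbb R\cup\{\infty\}$, with $l(a)\le c(a)$.

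For a real function $x$ on $\mathcal A$, the *excess* $e_x(i)$ is the sum of $x$ over the arcs entering node $i$ minus its sum over the arcs leaving $i$. We call $x$ a *circulation* if all excesses vanish, and a *flow*, of *value* $\operatorname{val}(x)=e_x(t)$, if they vanish outside $\{s,t\}$. It is *admissible* if $l\le x\le c$.

Fix a set $\mathcal A_1$ of $n$ *parametric* arcs, on which $c=\infty$. For a vector $\lambda=(\lambda_a)_{a\in\mathcal A_1}$ with entries in $\mathbb R\cup\{\infty\}$, consider

$$P(\lambda):\quad \max \operatorname{val}(f),\quad\text{subject to } f \text{ an admissible flow},\quad f(a)\le\lambda_a\ \ \forall a\in\mathcal A_1 .$$

When $P(\lambda)$ is feasible we write $V(\lambda)$ for its optimal value, which may be $\infty$.

The main result of [9], which assumes $V$ bounded, has two parts. The feasible $\lambda$ are the solutions of at most $2^n$ inequalities with coefficients 0 and 1. On that set, $V$ is the minimum of at most $2^n$ affine functions with coefficients 0 and 1, whose constant terms are obtained from max-flow values at key parameter points. Max-flows for all parameter points then follow by interpolation. For zero lower capacities and $n=2$, the value formula is attributed in [9] to Shapley [8].

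The proof in [9] sorts the cuts into $2^n$ classes. For each class it either computes the least cut value or shows the class to be redundant. With nonzero lower capacities this requires a linear program for each class, built from the results for smaller classes. We avoid these least cut values altogether. Instead we show that the $n$ parametric constraints can be met simultaneously as soon as each sum of them can be met separately.

Section 2 proves this and settles the case of zero lower capacities. Section 3 reads off the general case from the same lemmas. Section 4 compares the argument with earlier ones and credits its ingredients.

We use two elementary facts about polyhedra (see [6]). First, a linear image of a polyhedron is a polyhedron, and hence closed. In particular, a finite supremum or infimum of a linear function on a polyhedron is attained. Second, each point of a polyhedron in the nonnegative orthant is a convex combination of extreme points plus a recession direction. The second fact is needed only for the interpolation.

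For a set $D$ of arcs, $x(D)$ and $\lambda(D)$ denote sums over $D$. For $D\subseteq\mathcal A_1$, the vector $\eta^D$ equals $0$ on $D$ and $\infty$ elsewhere. It is $\eta(\delta)$ in [9], where $\delta$ is the incidence vector of $D$.

## 2. The case of zero lower capacities

Here the key points are the vectors $\eta^D$. The following is the Corollary to Theorem 2 of [9].

**Theorem 1.** *If $l=0$, then*

$$V(\lambda)=\min\{V(\eta^D)+\lambda(D)\mid D\subseteq\mathcal A_1\}\qquad\forall\lambda\ge0 .$$

The proof rests on two lemmas. Neither makes any assumption on $l$.

**Lemma 1.** *In any network, let $B$ be a set of arcs on which $c=\infty$, and let $\lambda\in(\mathbb R\cup\{\infty\})^B$. Suppose that for every $D\subseteq B$, including $D=\emptyset$, some admissible circulation $g$ has $g(D)\le\lambda(D)$. Then some admissible circulation $f$ has $f(a)\le\lambda_a$ for all $a\in B$.*

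**Proof.** Let $u$ equal $\lambda$ on $B$ and $c$ elsewhere. The hypothesis for singletons gives $l\le u$. Choose $x$ with $l\le x\le u$ minimizing $\sum_i e_x(i)^2$; this is possible because the excess vectors form a closed set. Let $X=\{i\mid e_x(i)>0\}$, and let $I$ and $O$ be the sets of arcs entering and leaving $X$. Adding $\varepsilon$ to $x$ on an arc $(i,j)$, $i\ne j$, changes the sum of squares by $2\varepsilon\,(e_x(j)-e_x(i)+\varepsilon)$. Minimality therefore forces $x=u$ on $O$ and $x=l$ on $I$. Take $g$ from the hypothesis for $D=O\cap B$. Then $g(O)\le u(O)$ and $g(I)\ge l(I)$, so

$$\sum_{i\in X}e_x(i)=l(I)-u(O)\le g(I)-g(O)=0. \tag{1}$$

Hence $X$ is empty. Since the excesses sum to zero, they all vanish, and we take $f=x$. □

If $G$ has no admissible flow, no $P(\lambda)$ is feasible. Otherwise define, for $D\subseteq\mathcal A_1$,

$$m(D)=\inf_g\, g(D),\qquad K(D)=\sup_g\,\{\operatorname{val}(g)-g(D)\},$$

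where $g$ ranges over the admissible flows. Thus $m(D)$ is the least load on $D$, and $K(D)$ is the greatest net value when the arcs of $D$ charge a unit toll. Neither depends on $\lambda$.

**Lemma 2.** *Suppose that an admissible flow exists, and let $w\in\mathbb R$. Then $P(\lambda)$ has a feasible flow of value at least $w$ iff*

$$m(D)\le\lambda(D)\quad\text{and}\quad w\le K(D)+\lambda(D)\qquad\forall D\subseteq\mathcal A_1 .$$

*Consequently, for every feasible $\lambda$,*

$$V(\lambda)=\min\{K(D)+\lambda(D)\mid D\subseteq\mathcal A_1\}. \tag{2}$$

**Proof.** Such a flow $f$ gives $m(D)\le f(D)\le\lambda(D)$ and $w\le K(D)+f(D)\le K(D)+\lambda(D)$.

Conversely, add an arc $r$ from $s$ to $t$ with capacities $-\infty$ and $\infty$. Setting $g(r)=-\operatorname{val}(g)$ identifies the flows of $G$ with the circulations of the enlarged graph. Put $\lambda_r=-w$ and $B=\mathcal A_1\cup\{r\}$. As finite extrema are attained, the two inequalities are the hypothesis of Lemma 1 for $D$ and for $D\cup\{r\}$ respectively. The lemma supplies the flow. □

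**Proof of Theorem 1.** The zero flow makes every $\lambda\ge0$ feasible, so (2) applies. Admissible flows are nonnegative, so $K(E)\ge K(D)$ for $E\subseteq D$. Taking $\lambda=\eta^D$ in (2) gives $V(\eta^D)=\min_{E\subseteq D}K(E)=K(D)$. Now substitute this into (2). □

We turn from values to flows. When $V$ is bounded, the finite nonnegative feasible points are covered by the regions $\Gamma(D)$ on which the term for $D$ attains the minimum in (2). By Lemma 2 these regions are polyhedra. The next statement contains Theorem 3 of [9] and its Corollary. It holds for arbitrary $l$, and its proof is essentially the one given there.

**Theorem 2.** *Suppose that $V$ is bounded above. Let $\Gamma$ be a polyhedron of finite nonnegative feasible points on which $V$ is affine. Let $\lambda^1,\dots,\lambda^q$ be its extreme points and $f^1,\dots,f^q$ corresponding max-flows. Let $\lambda\in\Gamma$, and let $\mu=\sum_i\alpha_i\lambda^i$ be a convex combination. Then $f=\sum_i\alpha_if^i$ is a max-flow for $P(\lambda)$ in each of the following cases.*

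(a) *$\lambda-\mu$ is a recession direction of $\Gamma$. (Such a $\mu$ always exists.)*

(b) *$V$ differs by a constant from $\nu\mapsto\nu(D)$ on $\Gamma$, and $\mu\le\lambda$ with equality on $D$.*

**Proof.** The flow $f$ is feasible for $P(\mu)$ and has value $V(\mu)$. It therefore suffices that $\mu\le\lambda$ and $V(\mu)=V(\lambda)$. In (b) this is immediate. In (a), $\lambda-\mu\ge0$ because $\Gamma$ lies in the orthant. Along the ray from $\mu$ in that direction, $V$ is affine, nondecreasing and bounded above, hence constant. □

## 3. The case of nonzero lower capacities

The points $\eta^D$ may now be infeasible, but a replacement is at hand. Whenever $K(D)$ is finite, choose an admissible flow $g^D$ attaining it. Define the *key point* $p^D$ to equal $g^D$ on $D$ and $\infty$ on the other parametric arcs.

**Theorem 3.** *Let the lower capacities be arbitrary, and suppose that an admissible flow exists.*

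(i) *$P(\lambda)$ is feasible iff $\lambda(D)\ge m(D)$ for all $D\subseteq\mathcal A_1$.*

(ii) *Every key point is feasible, and for every feasible $\lambda$,*

$$V(\lambda)=\min\{V(p^D)+\lambda(D)-p^D(D)\mid D\subseteq\mathcal A_1,\ K(D)<\infty\},$$

*where an empty minimum is $\infty$.*

**Proof.** (i) Apply Lemma 2 with $w$ sufficiently small.

(ii) The flow $g^D$ is feasible for $P(p^D)$, so by (2),

$$V(p^D)\ge\operatorname{val}(g^D)=K(D)+p^D(D)\ge V(p^D).$$

Hence $K(D)=V(p^D)-p^D(D)$, and we substitute this into (2). □

This completes the proof of the main result. It yields the following method.

(i) For each $D$, in any order, compute $m(D)$ and $K(D)$. Each is a minimum-cost flow problem in $G$ with costs $0,\pm1$.

(ii) Given $\lambda$, test feasibility by Theorem 3(i) and evaluate (2). Under the hypotheses of Theorem 2, interpolate in the region containing $\lambda$ to obtain a max-flow.

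**Example.** Take an arc $(s,i)$ with $l=c=1$, and parametric arcs $a=(i,t)$ and $b=(i,s)$ with zero lower capacities. The admissible flows have $g(a)+g(b)=1$ and value $g(a)$. For $D=\emptyset,\{a\},\{b\},\{a,b\}$ we find $m=0,0,0,1$ and $K=1,0,1,0$. The feasible set is $\{\lambda\ge0\mid\lambda_a+\lambda_b\ge1\}$, and on it

$$V(\lambda)=\min\{1,\ \lambda_a,\ 1+\lambda_b,\ \lambda_a+\lambda_b\}=\min\{1,\lambda_a\}.$$

For $D=\{a,b\}$ the point $\eta^D=(0,0)$ is infeasible, and the key point is $(1,0)$. The last two terms are superfluous, but there is no need to detect this.

Theorem 5 of [9] writes the feasibility inequalities with other constants, for finite $l$. For completeness we recover that form, by the standard reduction used there.

Form $\tilde G$ from $G$ by giving the arcs lower capacities $0$ and upper capacities $c-l$, and adding uncapacitated arcs $(s,t)$ and $(t,s)$. Add a new source with an arc of capacity $e_l(i)$ to each node $i$ with $e_l(i)>0$. Add a new sink with an arc of capacity $-e_l(i)$ from each node $i$ with $e_l(i)<0$. Let $\beta$ be the total capacity leaving the new source, which equals the total entering the new sink. Let $\tilde V$ be the max-flow value function of $\tilde G$.

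**Corollary.** *If $l$ is finite, then $P(\lambda)$ is feasible iff*

$$\lambda(D)\ge\beta-\tilde V(\eta^D)+l(D)\qquad\forall D\subseteq\mathcal A_1 .$$

*In particular, some $\lambda$ is feasible iff $\tilde V(\eta^\emptyset)=\beta$.*

**Proof.** Clearly $\tilde V\le\beta$, so the inequalities for singletons imply $\lambda\ge l$ on $\mathcal A_1$. Feasibility implies the same. For such $\lambda$, the substitution $f\mapsto f-l$ shows that $P(\lambda)$ is feasible iff $\tilde V(\lambda-l)\ge\beta$. Apply Theorem 1 to $\tilde G$. For the last assertion, note that large $\lambda$ satisfy all the inequalities with $D\ne\emptyset$. □

**Remarks.** (1) The constants $m(D)$ and $K(D)$ are best possible. Each finite one is attained at the parameter point given by the corresponding optimal flow.

(2) Theorems 1 and 3 need neither boundedness of $V$ nor finiteness of $\lambda$. Theorem 3 also allows negative parameters and lower capacities equal to $-\infty$.

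## 4. Comparison with earlier proofs

We first explain what has become of Theorems 2 and 7 of [9]. Nothing above depends on this discussion.

Assume $V$ bounded, as in [9]. Let $M(D)$ be the least value of an $s$-$t$ cut whose parametric arcs are exactly those of $D$, the parameters being counted as zero. Put $M(D)=\infty$ if there is no such cut. The starting point in [9] is the max-flow min-cut theorem [3] in the form $V(\lambda)=\min_D\{M(D)+\lambda(D)\}$, valid for feasible $\lambda$.

Fix $D\ne\emptyset$. For finite feasible $\lambda$, let $\lambda^D$ agree with $\lambda$ on $D$ and be $\infty$ elsewhere. Then

$$V(\lambda^D)-\lambda(D)=\min\{M(D),\varphi(\lambda)\},\qquad \varphi(\lambda)=\min_{E\subsetneq D}\{M(E)-\lambda(D\setminus E)\}. \tag{3}$$

The linear program attached to $D$ in [9] finds a point $\bar\lambda$ maximizing $\varphi$ over the nonnegative feasible points. When $l=0$ one can take $\bar\lambda=0$. A minimum cut at $\bar\lambda^D$ is then inspected. If it contains all of $D$, the left side of (3) at $\bar\lambda$ equals $M(D)$. If it does not, then $M(D)\ge\varphi(\bar\lambda)\ge\varphi(\lambda)$ throughout that region, and the term for $D$ is redundant. These are the two cases of Theorems 2 and 7 of [9].

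The supremum of the left side of (3) over all finite feasible $\lambda$ is simply $K(D)$. It is at most $K(D)$ by (2), and at least $K(D)$ because $\lambda$ may be taken equal to any admissible flow on $\mathcal A_1$. So when $l\ge0$, the procedure of [9] arrives at the same constant, $K(D)=\min\{M(D),\varphi(\bar\lambda)\}$. It does so by way of the feasibility inequalities and the constants of the proper subsets of $D$. Working with $K(D)$ from the start removes this recursion, its linear programs and the case distinction. It also gives feasibility and value in a single argument.

The saving is greatest for nonzero lower capacities, where the only earlier proof we know is that of [9]. For $l=0$, with the max-flow min-cut theorem granted, the proof in [9] is already brief. So is the alternative of applying the one-arc identity $V(\lambda)=\min\{V(0)+\lambda,V(\infty)\}$ to each arc in turn; compare Barth, Berthomé, Diallo and Ferreira [1] for undirected multi-terminal networks. That route needs the points $\eta^D$ to be feasible, and both routes leave the underlying duality theorem to be proved separately. The proof given here includes it.

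The ingredients of our argument are known. Lemma 1 is a reformulation of Hoffman's circulation theorem [5]. A reader who grants that theorem needs only the inequality $l(I)-u(O)\le g(I)-g(O)=0$ from (1), read for an arbitrary node set. Proving Hoffman's theorem by minimizing the total absolute excess is standard [7, Section 11.2]. Using squares, which makes a search for paths unnecessary, follows the minimum-norm method of Fujishige [4] and the balancing method of Tarjan, Ward, Zhang, Zhou and Mao [10]. For $l=0$, the equivalence of deleting arcs and charging a unit toll on them, $K(D)=V(\eta^D)$, is used in network interdiction by Cormican, Morton and Wood [2]. Our contribution is the route to the theorem of [9]: the summed form of Lemma 1, its application with the value as an extra parameter, and the resulting choice of key points.
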